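\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cube}{\mathbb B}
\newcommand{\Npool}{N^{\mathrm{pool}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Target Flexibility:\\
An Entropy Law for Simultaneous Sequential Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

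A stratified study may have to report a weighted mean for every mixture in a convex target set. We determine what this guarantee costs, for an arbitrary target set and bounded outcomes. Let $H(\eta)$ be the total-variation metric entropy of the set. Over all adaptive sampling and stopping rules, the worst-case sample size for simultaneous intervals of half-width $\eps$ at a fixed confidence level is
\[
\eps^{-2}\Bigl\{1+\sup_{\eta\geq\eps}\eta^2H(\eta)\Bigr\},
\]
up to factors in sample size and half-width that are polylogarithmic in this quantity itself. No factor depends on the number of strata, the number of targets, or a bound on importance weights. Higher confidence adds a smoothed second-moment term, which we identify up to constants. The upper bound is attained by pooled confidence sequences under one fixed proposal. Its main ingredient is a change-of-density argument that converts the entropy of a convex set of distributions into a sampling distribution for the whole set. A lower-bound construction shows that the tradeoff between the remaining losses in half-width and sample size has the best possible order.

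\section{Introduction}

The weights that define a stratified estimand are often unsettled. A benchmark serves users with different task mixtures, and a survey is reweighted to several populations. The analyst then needs intervals that hold for a whole set of target mixtures at once. Before collecting data, the analyst also needs to know how many observations that flexibility will consume.

Hait (2026) arranges this problem into a hierarchy of guarantees: one target, a prespecified target set, and all strata separately. For the middle level, that paper draws a single stream from a shared proposal and reweights it for each target. It measures the difficulty of a target set by the number of vertices, a minimax second moment, and the smallest attainable importance-weight range. These quantities describe particular constructions. The number of vertices can grow without changing the problem appreciably, and the other two can be made arbitrarily large by negligible perturbations of the targets. The information bounds in that paper concern the sign of the effect and are governed by $\log(1/\alpha)$. The cost of reporting over a general target set is left undetermined.

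The closest general answer comes from learning theory. Hu, Peale, and Reingold (2022) characterize a related problem by metric entropy, up to a factor $(1/\eps)^{O(1)}$. They take the sampling distribution as given and the test functions as bounded, which here means that a proposal with bounded importance weights is already known. In the design problem the proposal has to be found, and one with bounded weights need not exist.

We show that one geometric quantity, which makes no reference to a proposal, accounts for both the multiplicity of the targets and their lack of overlap.

\begin{enumerate}
\item First, we prove that every adaptive procedure must pay for the total-variation entropy of the convex target set at every scale above the requested accuracy.
\item Second, we prove that this amount suffices, up to logarithmic factors, for an anytime-valid pooled design with a fixed proposal. No overlap condition is assumed. The necessary overlap follows from the entropy bound.
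\item Third, we determine the order of the remaining tradeoff. Widening the intervals by a factor of order $K$ always suffices to reach the entropy bound raised to the power $1+1/K$, up to logarithms. For some target sets no procedure can manage with less widening.
\end{enumerate}

\section{Simultaneous inference over a target set}

\subsection{Sampling model and guarantees}

There are $J$ strata. Stratum $j$ yields independent outcomes from an unknown law on $[-1,1]$ with mean $\delta_j$. We call the collection of these laws a population. The target set is
\[
\cQ=\operatorname{conv}\{Q^{(1)},\ldots,Q^{(M)}\},
\]
where the vertices are known probability vectors on the strata. The estimands are $\Delta_Q=\ip{Q}{\delta}$ for $Q\in\cQ$. Both $J$ and $M$ are finite but otherwise arbitrary.

At time $t$ a procedure selects a stratum $A_t$, using past data and independent randomization, and observes a fresh outcome $D_t$ from it. At a stopping time $\tau$ it returns estimates $\widehat\Delta^{(m)}$. The procedure is \emph{$(\eps,\alpha)$-valid} if, for every population,
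\[
\PP\Bigl(\max_m|\widehat\Delta^{(m)}-\Delta_{Q^{(m)}}|\leq\eps\Bigr)\geq1-\alpha .
\]
By linearity, the same event gives accuracy $\eps$ throughout $\cQ$, including at targets chosen after seeing the data. Let $N^*(\eps,\alpha)$ be the infimum, over valid procedures, of the largest value of $\E\tau$ over populations.

\subsection{Pooled designs}

A \emph{proposal} is a probability vector $\pi$ with positive coordinates. A \emph{pooled design} consists of a proposal and vectors $\phi^{(1)},\ldots,\phi^{(M)}\in\mathbb R^J$, all fixed in advance. Strata are drawn independently from $\pi$, and
\begin{equation}\label{eq:pooled}
\widehat\Delta^{(m)}_t=\frac1t\sum_{s=1}^t\frac{\phi^{(m)}_{A_s}}{\pi_{A_s}}D_s .
\end{equation}
The choice $\phi^{(m)}=Q^{(m)}$ gives the scores of Hait (2026). Other choices accept a small bias in exchange for more stable weights.

Let $\Npool(\eps,\alpha)$ be the least $N\geq1$ for which some pooled design satisfies, for every population,
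\[
\PP\bigl(|\widehat\Delta^{(m)}_t-\Delta_{Q^{(m)}}|\leq\eps\text{ for all }m\text{ and all }t\geq N\bigr)\geq1-\alpha .
\]
Reporting $[-1,1]$ before time $N$ turns this into a simultaneous confidence sequence. Clearly $N^*\leq\Npool$.

\section{The entropy law}

\subsection{Main result}

Let $H(\eta)$ be the logarithm of the least number of closed $\ell_1$-balls of radius $\eta$, with arbitrary centers, that cover $\cQ$. Between probability vectors, $\ell_1$-distance is twice total variation. Note that $H(\eta)=0$ for $\eta\geq1$. Define
\begin{equation}\label{eq:E}
\cE(\eps)=\frac1{\eps^2}\Bigl\{4+\sup_{\eta\geq\eps}\eta^2H(\eta)\Bigr\}.
\end{equation}
The constant $4$ keeps $\log\cE(\eps)$ above one. The confidence level enters through
\begin{equation}\label{eq:S}
S(\eps)=\inf_\pi\max_m\ \min_{\|\phi-Q^{(m)}\|_1\leq\eps}\ \sum_j\frac{\phi_j^2}{\pi_j}.
\end{equation}
At $\eps=0$ this is the minimax second-moment criterion of Hait (2026) with unit outcome second moments. Throughout, $c$ and $C$ denote positive absolute constants, whose values may change between statements.

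\begin{theorem}[Entropy law]\label{thm:main}
Let $\cQ$ be any target set, $0<\eps<1$, and $0<\alpha\leq1/4$. Write $\cE=\cE(\eps)$ and $L=\log(2/\alpha)$.

(a) The optimal adaptive sample size satisfies
\begin{equation}\label{eq:lower}
N^*(c\eps,\alpha)\geq c\left\{\frac{\cE}{\log\cE}+\frac{S(\eps)L}{\eps^2}\right\}.
\end{equation}

(b) For every $1\leq K\leq\log\cE$,
\begin{equation}\label{eq:upper}
\Npool(CK\eps,\alpha)\leq C\left\{\cE^{1+1/K}\log^8\cE+\frac{S(\eps)L}{\eps^2}\right\}.
\end{equation}

(c) Entropy controls overlap:
\begin{equation}\label{eq:overlap}
S(C\eps)\leq C\eps^2\,\cE\log^7\cE .
\end{equation}
\end{theorem}

Proofs are given in Appendices C and D. With $K$ fixed, the half-widths in (a) and (b) differ by a constant factor, and the exponent of $\cE$ can be made arbitrarily close to one. With $K=\log\cE$, every loss is polylogarithmic in $\cE$. By (c), the second-moment term can be absorbed when $\alpha$ is fixed, so entropy alone then determines the cost.

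\subsection{Consequences for the guarantee hierarchy}

\begin{corollary}[Rates]\label{cor:rates}
Fix $\alpha\leq1/4$, $p\geq0$, and $A\geq1$. Let $c<1$ be the constant in Equation~\eqref{eq:lower}, and let $0<\eps<c$. If $H(\eta)\leq A\eta^{-p}$ for all $\eta>0$, then
\[
\Npool(\eps,\alpha)\leq C'\eps^{-\max(2,p)}\log^{C'}(2/\eps).
\]
If $H(\eps/c)\geq\eps^{-p}/A$, then
\[
N^*(\eps,\alpha)\geq c'\eps^{-\max(2,p)}/\log(2/\eps).
\]
The constants $c'$ and $C'$ depend only on $\alpha$, $p$, and $A$.
\end{corollary}

Thus a target set with entropy exponent at most two has the single-target rate, up to logarithms. Beyond two, the entropy exponent is the exponent of the sample size.

Table 1 lists some values of $\cE$, obtained from standard volume estimates. The third row shows that the factor of $J$ which Hait (2026) finds for aggregated local intervals cannot be avoided by any procedure that permits unrestricted reweighting. It also shows why the convex hull matters, since the $J$ vertices alone have entropy at most $\log J$. In the last two rows the smallest importance-weight range is $1-r+rJ$, whatever the accuracy.

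\begin{center}
\textbf{Table 1. Order of $\cE(\eps)$ for several target sets}\\[4pt]
\begin{tabular}{ll}
\toprule
Target set & Order of $\cE(\eps)$\\
\midrule
One target & $1/\eps^2$\\
Any set of affine dimension $d\geq1$ & at most $d/\eps^2$\\
All mixtures of $J$ strata, $\eps\leq c$ & $J/\eps^2$\\
$\{(1-r)Q_0+rQ:Q\text{ arbitrary}\}$, $\eps\leq cr$ & $(1+r^2J)/\eps^2$\\
The same set, $\eps\geq r$ & $1/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{From entropy to a shared proposal}

The noise in Equation~\eqref{eq:pooled} is measured in a weighted $\ell_2$-norm that depends on the proposal. The entropy hypothesis concerns only $\ell_1$. Two propositions connect them. All auxiliary random elements below take finitely many values, and $I$ denotes mutual information in nats.

\subsection{Compressing a random target}

For a real random variable $X$ and $\kappa>0$, define
\begin{equation}\label{eq:K}
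[X]_\kappa=\max\{\E(Xh):|h|\leq1,\ \E h^2\leq1/\kappa\}
=\min_{X=a+b}\{\|a\|_{L^1}+\kappa^{-1/2}\|b\|_{L^2}\}.
\end{equation}
The equality is the usual formula for the support function of an intersection of two balls. This norm is nonincreasing in $\kappa$, and it equals $\E|X|$ when $\kappa\leq1$. For a random vector $u\in\mathbb R^J$, put
\[
[u]_\kappa=\sum_j[u_j]_\kappa,\qquad \|u\|_{(p)}=\sum_j\|u_j\|_{L^p}.
\]
The two terms in Equation~\eqref{eq:K} correspond to bias and noise. In particular, $\|b\|_{(2)}^2=\inf_\pi\E\sum_jb_j^2/\pi_j$ is an average second moment under the best proposal.

\begin{proposition}[Compression]\label{prop:compress}
Let $n=\cE(\eps)$ and $B=Cn\log^7n$. Let $Q$ be a random element of $\cQ$, let $U$ be any side information, and let $\kappa>0$. There is a random element $W$, generated from $(Q,U)$, such that
\[
I(Q;W\mid U)\leq B/\kappa,\qquad
\bigl[Q-\E(Q\mid U,W)\bigr]_\kappa\leq C\eps .
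\]
\end{proposition}

A proof is given in Appendix A. This is the central step, and it is where convexity is used. A signed average of $k$ independent residuals stays in $\cQ-\cQ$. It can therefore be described to accuracy $2\eta$ with $2H(\eta)$ nats, of which each residual accounts for only a share $1/k$. Repeating such inexpensive descriptions lowers $[u]_\kappa$. The argument passes through about $\log(1/\eps)$ values of $\kappa$, so it must avoid losing a constant factor at each one.

\subsection{A dual bound for pooled designs}

Write $\cube=[-1,1]^J$, $\ip{h}{x}_\pi=\sum_j\pi_jh_jx_j$, and $\|h\|_\pi^2=\ip hh_\pi$. Fix $N$ and $\alpha$. Let $\cD(\pi)$ be the class of random vectors $\theta\in\cube$ satisfying
\begin{equation}\label{eq:D}
\E\exp\bigl\{N\ip h\theta_\pi-\tfrac23N\|h\|_\pi^2\bigr\}\leq2/\alpha\qquad\text{for every }h\in\cube .
\end{equation}
These vectors fluctuate no more than the noise in $N$ draws from $\pi$. For a law $\mu$ on the vertices, let
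\[
G(\mu,\pi)=\sup\{\E\ip Q\theta:Q\sim\mu,\ \theta\in\cD(\pi)\},
\]
where $Q$ and $\theta$ may be arbitrarily dependent.

\begin{proposition}[Reduction to a random target]\label{prop:dual}
Let $g>0$. If for every $\mu$ there is a proposal $\pi$ with $G(\mu,\pi)\leq g$, then $\Npool(18g,\alpha)\leq N$.
\end{proposition}

A proof is given in Appendix B. To obtain Theorem~\ref{thm:main}(b), we describe a random target at $O(K)$ resolutions using Proposition~\ref{prop:compress}. The proposal gives each stratum a share determined by its residual norms at these resolutions, and each resolution contributes $O(\eps)$ to $G(\mu,\pi)$.

\section{Sharpness of the tradeoff}

One might hope to obtain both a constant factor in the half-width and a polylogarithmic factor in the sample size. This is impossible, even for adaptive and nonlinear procedures.

\begin{theorem}[The loss in half-width is necessary]\label{thm:sharp}
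For all integers $K\geq9$ and $\lambda\geq CK^3$, there is a target set with
\[
\cE(8/K)\leq\lambda^{4K+1},\qquad K^2S(0)\leq\lambda^{4K+1},\qquad
N^*(1/5,1/4)\geq\lambda^{4K+2}/16 .
\]
\end{theorem}

A proof is given in Appendix E. At $\eps=8/K$, intervals of half-width $K\eps/40$ still require at least $\cE^{1+1/(4K+1)}/16$ observations. The joint dependence on $K$ in Equation~\eqref{eq:upper} is therefore optimal up to absolute constants in $K$.

In particular, suppose the budget is $\cE$ times a large fixed power of $\log\cE$. Theorem~\ref{thm:main} then gives half-width $O(\eps\log\cE/\log\log\cE)$ at fixed confidence. Taking $\lambda$ to be a large fixed power of $K$ shows that this order cannot be improved for all target sets.

\section{Relation to stratified inference, importance sampling, and metric entropy}

\subsection{Stratified and pooled designs}

Spertus, Sridhar, and Stark (2024) develop sequential tests for one stratified mean. Aznag, Cummings, and Elmachtoub (2026) study allocation when every group mean is wanted. These are the two ends of the hierarchy in Hait (2026), from which we take the target-set formulation and the shared-proposal architecture. Katz-Samuels et al. (2020) replace union bounds by a design-optimized Gaussian width in linear bandits. Equation~\eqref{eq:E} involves no optimization over designs, and Theorem~\ref{thm:main} also covers budgets too small to visit most strata.

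\subsection{Importance sampling and change of density}

Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine sample sizes for one target under a given proposal. Beh and Morio (2026) optimize a proposal for several expectations. Bartl and Mendelson (2025) estimate a class of means at the Gaussian-width rate under a given sampling distribution.

For a $d$-dimensional subspace of $L^1$, Lewis weights provide a sampling distribution whose cost is nearly linear in $d$ (Talagrand 1990; Cohen and Peng 2015). Theorem~\ref{thm:main}(b) can be read as a counterpart for arbitrary convex sets, with entropy in place of dimension. Part (c) is a factorization statement in the spirit of Maurey (1974).

\subsection{Entropy duality and proof techniques}

Fano's inequality bounds the entropy of the possible answers, which is dual to the entropy of the targets. Hu, Peale, and Reingold (2022) identified this connection. Their result allows general classes of mean functions, but loses a power of $1/\eps$ and so does not determine rate exponents. Entropy duality holds under uniform convexity or $K$-convexity (Bourgain et al. 1989; Artstein et al. 2004), which $\ell_1$ lacks, and a recent preprint gives counterexamples to the general conjecture (OpenAI 2026). Our lower bound uses the uniform convexity of $L^p$ with $p$ near one, at the cost of one logarithm that is free of the dimension.

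Several other devices are borrowed. Dividing information among independent copies is the direct-sum method of information complexity (Bar-Yossef et al. 2004). The complex product in Lemma~\ref{lem:average} is a damped version of the Riesz products of Salem and Zygmund (1947). The iteration is an energy-increment argument, as in Frieze and Kannan (1999). We also use chaining with mutual information (Asadi, Abbe, and Verd\'u 2018), convex duality for linear estimators (Donoho 1994), and reverse submartingales for confidence sequences (Manole and Ramdas 2023).

\section{Limitations and extensions}

\subsection{Logarithms and computation}

The characterization is not up to constants. Theorem~\ref{thm:sharp} shows that some loss is unavoidable for this formula, but the powers of the logarithms have not been optimized. We do not know whether the logarithm in Equation~\eqref{eq:lower} is needed. The constants are too large for numerical sample-size planning. Given the proposal, the weights solve a convex program, but the proposal comes from a minimax argument and we claim no efficient algorithm for it.

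\subsection{Scope of the guarantee}

The results are worst-case over bounded populations with independent outcomes. Learning stratum variances can still help on favourable populations. The lower bound concerns simultaneous reporting. Certifying a common sign is a weaker task, for which we obtain only the upper bound, when the smallest gap exceeds twice the half-width.

\section{Conclusion}

The cost of reporting over a target set is governed by the total-variation entropy of its convex hull, weighted by the square of the scale. This one quantity covers a single target, unrestricted reweighting, and every guarantee between them. It bounds all adaptive procedures from below, and a pooled stream from one fixed proposal attains it up to logarithmic factors.

\section{References}

Artstein, Shiri, Vitali Milman, Stanis{\l}aw Szarek, and Nicole Tomczak-Jaegermann. 2004. ``On Convexified Packing and Entropy Duality.'' Geometric and Functional Analysis 14 (5): 1134--1141.

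Asadi, Amir R., Emmanuel Abbe, and Sergio Verd\'u. 2018. ``Chaining Mutual Information and Tightening Generalization Bounds.'' Advances in Neural Information Processing Systems 31.

Aznag, Abdellah, Rachel Cummings, and Adam N. Elmachtoub. 2026. ``A Complexity Measure for Active Learning in Multi-group Mean Estimation.'' arXiv:2606.14690.

Bartl, Daniel, and Shahar Mendelson. 2025. ``Uniform Mean Estimation via Generic Chaining.'' arXiv:2502.15116.

Bar-Yossef, Ziv, T. S. Jayram, Ravi Kumar, and D. Sivakumar. 2004. ``An Information Statistics Approach to Data Stream and Communication Complexity.'' Journal of Computer and System Sciences 68 (4): 702--732.

Beh, Jason, and J\'er\^ome Morio. 2026. ``Optimal Importance Sampling Densities for Estimating Several Expectations at Once.'' arXiv:2611.20831.

Block, Adam, and Abhishek Shetty. 2026. ``Partition Function Estimation under Bounded $f$-Divergence.'' arXiv:2602.23535.

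Bourgain, Jean, Alain Pajor, Stanis{\l}aw Szarek, and Nicole Tomczak-Jaegermann. 1989. ``On the Duality Problem for Entropy Numbers of Operators.'' Lecture Notes in Mathematics 1376: 50--63.

Chatterjee, Sourav, and Persi Diaconis. 2018. ``The Sample Size Required in Importance Sampling.'' The Annals of Applied Probability 28 (2): 1099--1135.

Cohen, Michael B., and Richard Peng. 2015. ``$\ell_p$ Row Sampling by Lewis Weights.'' In Proceedings of the 47th ACM Symposium on Theory of Computing, 183--192.

Donoho, David L. 1994. ``Statistical Estimation and Optimal Recovery.'' The Annals of Statistics 22 (1): 238--270.

Frieze, Alan, and Ravi Kannan. 1999. ``Quick Approximation to Matrices and Applications.'' Combinatorica 19 (2): 175--220.

Hait, Subir. 2026. ``Target-Aware Sequential Inference: Pooled versus Stratified Anytime-Valid Designs.'' arXiv:2609.37873.

Hoeffding, Wassily. 1963. ``Probability Inequalities for Sums of Bounded Random Variables.'' Journal of the American Statistical Association 58 (301): 13--30.

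Hu, Lunjia, Charlotte Peale, and Omer Reingold. 2022. ``Metric Entropy Duality and the Sample Complexity of Outcome Indistinguishability.'' arXiv:2203.04536.

Katz-Samuels, Julian, Lalit Jain, Zohar Karnin, and Kevin Jamieson. 2020. ``An Empirical Process Approach to the Union Bound: Practical Algorithms for Combinatorial and Linear Bandits.'' Advances in Neural Information Processing Systems 33.

Kaufmann, Emilie, Olivier Capp\'e, and Aur\'elien Garivier. 2016. ``On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models.'' Journal of Machine Learning Research 17 (1): 1--42.

Ledoux, Michel, and Michel Talagrand. 1991. Probability in Banach Spaces. Springer.

Manole, Tudor, and Aaditya Ramdas. 2023. ``Martingale Methods for Sequential Estimation of Convex Functionals and Divergences.'' IEEE Transactions on Information Theory 69 (7): 4641--4658.

Maurey, Bernard. 1974. ``Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$.'' Ast\'erisque 11.

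OpenAI. 2026. ``Counterexamples to the Duality Conjecture for Metric Entropy.'' Preprint, github.com/openai/math.

Ricard, \'Eric, and Quanhua Xu. 2016. ``A Noncommutative Martingale Convexity Inequality.'' The Annals of Probability 44 (2): 867--882.

Salem, Rapha\"el, and Antoni Zygmund. 1947. ``On Lacunary Trigonometric Series.'' Proceedings of the National Academy of Sciences 33 (11): 333--338.

Spertus, Jacob V., Mayuri Sridhar, and Philip B. Stark. 2024. ``Sequential Stratified Inference for the Mean.'' arXiv:2409.06680.

Talagrand, Michel. 1990. ``Embedding Subspaces of $L_1$ into $\ell_1^N$.'' Proceedings of the American Mathematical Society 108 (2): 363--369.

\section*{Appendix}
\appendix

\section{Proof of the compression proposition}

Let $n=\cE(\eps)$. Then $n\geq4/\eps^2$, and $H(\eta)\leq n\eps^2/\eta^2$ for all $\eta\geq\eps$. The set $T=\cQ-\cQ$ is convex and symmetric, and its elements have $\ell_1$-norm at most $2$. It is covered by at most $e^{2H(\eta)}$ balls of radius $2\eta$.

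\begin{lemma}[Few large increments]\label{lem:increments}
Suppose $\|y\|_{(1)}\leq\rho$ and $\|y\|_{(2)}\leq R\rho$, where $R\geq1$. Let $\cF_0\subset\cdots\subset\cF_t$ satisfy $\|\E(y\mid\cF_s)-\E(y\mid\cF_{s-1})\|_{(1)}\geq\eta$ for $s=1,\ldots,t$. Then $t\leq2e^2(\rho/\eta)^2\log(eR)$.
\end{lemma}

\begin{proof}
For $1<p\leq2$, every real $X\in L^p$ and every $\sigma$-field $\cF$ satisfy
\[
\|\E(X\mid\cF)\|_{L^p}^2+(p-1)\|X-\E(X\mid\cF)\|_{L^p}^2\leq\|X\|_{L^p}^2
\]
(Ricard and Xu 2016). Apply this along the filtration in each coordinate, use Cauchy--Schwarz in $s$, and sum over coordinates. This gives $t\eta\leq\sqrt{t/(p-1)}\,\|y\|_{(p)}$.

Take $\vartheta=1/\log(eR)$ and $1/p=1-\vartheta/2$, so that $p-1\geq\vartheta/2$. H\"older's inequality, first within and then across coordinates, gives $\|y\|_{(p)}\leq\|y\|_{(1)}^{1-\vartheta}\|y\|_{(2)}^{\vartheta}\leq e\rho$. The claim follows.
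\end{proof}

\begin{lemma}[One inexpensive description]\label{lem:average}
Let $r=r(\omega)\in T$ be a function of a random element $\omega$. Let $\kappa,\eta>0$ and $0<\beta<1$. There is a random vector $V\in\cube$, jointly distributed with $\omega$, such that
\begin{align}
I(\omega;V)&\leq2H(\eta)/(\beta\kappa),\label{eq:Vinfo}\\
\E\ip rV&\geq(1-\beta)[r]_\kappa-4\eta,\label{eq:Vcorr}\\
\E\ip bV&\leq\kappa^{-1/2}\|b\|_{(2)}\qquad\text{for every }b=b(\omega).\label{eq:Vbessel}
\end{align}
\end{lemma}

\begin{proof}
Let $h_j(\omega)$ attain the maximum defining $[r_j]_\kappa$. Put $v_j=\E h_j^2\leq\min(1,1/\kappa)$ and $k=\lceil\beta\kappa\rceil$. Take independent copies $\omega_1,\ldots,\omega_k$ of $\omega$ and independent fair signs $\sigma_1,\ldots,\sigma_k$. The function $\chi(t)=1-t^2+\mathrm it$ satisfies $|\chi(t)|^2=1-t^2+t^4\leq1$ on $[-1,1]$. Define $x\in\cube$ by
\[
x_j=\operatorname{Im}\prod_{i=1}^k\chi\bigl(\sigma_ih_j(\omega_i)\bigr).
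\]
Each factor has mean $1-v_j$, so
\[
\E(x_j\mid\omega_i,\sigma_i)=(1-v_j)^{k-1}\sigma_ih_j(\omega_i),\qquad(1-v_j)^{k-1}\geq1-\beta .
\]
Hence $\bar r=k^{-1}\sum_i\sigma_ir(\omega_i)$ satisfies $\E\ip{\bar r}{x}\geq(1-\beta)[r]_\kappa$.

Put $a_\pm=\E(1-h_j^2)^2\pm v_j$, so that $|a_-|\leq a_+\leq1$. Each factor has $\E|\chi|^2=a_+$ and $\E\chi^2=a_-$. The identity $(\operatorname{Im}z)^2=(|z|^2-\operatorname{Re}z^2)/2$ therefore gives
\begin{equation}\label{eq:xvar}
\E x_j^2=(a_+^k-a_-^k)/2\leq k(a_+-a_-)/2\leq k/\kappa .
\end{equation}

Since $\bar r\in T$, there is a function $Z$ of $\bar r$, with at most $e^{2H(\eta)}$ values, such that $\|\bar r-Z\|_1\leq2\eta$. Let $\hat x=\E(x\mid Z)$. Then
\[
\E\ip{\bar r}{x-\hat x}=\E\ip{\bar r-Z}{x-\hat x}\leq4\eta .
\]
Let $\iota$ be an independent uniform index in $\{1,\ldots,k\}$, and give $(\omega,V)$ the law of $(\omega_\iota,\sigma_\iota\hat x)$. Then $\E\ip rV=\E\ip{\bar r}{\hat x}$, which proves Equation~\eqref{eq:Vcorr}.

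The pairs $(\omega_i,\sigma_i)$ are independent, so
\[
I(\omega;V)\leq\frac1k\sum_iI(\omega_i;Z\mid\sigma_i)
\leq\frac1k\sum_iI(\omega_i,\sigma_i;Z)\leq\frac{2H(\eta)}k .
\]
This proves Equation~\eqref{eq:Vinfo}. Finally, the variables $\sigma_ib_j(\omega_i)$ are orthogonal. By Cauchy--Schwarz and Equation~\eqref{eq:xvar},
\[
\E(b_jV_j)=\frac1k\E\Bigl(\hat x_j\sum_i\sigma_ib_j(\omega_i)\Bigr)
\leq\frac1k\sqrt{\frac k\kappa}\,\sqrt k\,\|b_j\|_{L^2}.
\]
Summing over $j$ proves Equation~\eqref{eq:Vbessel}.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:compress}.}
\emph{A preliminary bound.} Let $\bar\kappa=n/\eps^2$, and let $u\in T$ have mean zero. Apply Lemma~\ref{lem:average} to $u$ with $(\kappa,\beta,\eta)=(\bar\kappa,1/2,\eps)$. Then $I(u;V)\leq4\eps^2$. The variable $\ip uV$ lies in $[-2,2]$ and has mean zero under the product of the marginal laws. Pinsker's inequality gives $\E\ip uV\leq4\sqrt2\,\eps$, and Equation~\eqref{eq:Vcorr} yields
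\begin{equation}\label{eq:crude}
[u]_{\bar\kappa}\leq20\eps .
\end{equation}
This proves the proposition for $\kappa\geq\bar\kappa$, with $W$ constant. Assume from now on that $\kappa<\bar\kappa$.

\emph{The stages.} Put $\ell=\lceil\log_2(4/\eps)\rceil\leq C\log n$ and $\beta=1/\ell$. Define
\[
\kappa_i=4^{-i}\kappa,\qquad\eta_i=\eps\Bigl(1+\frac{2^i}\ell\Bigr),\qquad
\rho_\ell=2^\ell\eps,\qquad\rho_i=\frac{\rho_{i+1}/2+45\eta_i}{1-\beta}\quad(0\leq i<\ell).
\]
Since $(1-\beta)^{-\ell}\leq4$ and $\sum_{i<\ell}2^{-i}\eta_i\leq3\eps$,
\begin{equation}\label{eq:rho}
2^i\eps\leq\rho_i\leq544\cdot2^i\eps .
\end{equation}
We enlarge the side information in stages $i=\ell-1,\ldots,0$. The \emph{residual} is $Q$ minus its conditional mean given the current side information. It lies in $T$ and has mean zero. We will ensure that its $[\cdot]_{\kappa_i}$-norm is at most $\rho_i$ after stage $i$. The corresponding bound for $i=\ell$ holds at the start, because $\rho_\ell\geq2$.

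\emph{Decomposition at the start of stage $i$.} Let $u$ be the residual. The bound from the preceding stage and Equation~\eqref{eq:crude} give two decompositions $u=a+b=a'+b'$ with
\[
\|a\|_{(1)}\leq\rho_{i+1},\quad\|b\|_{(2)}\leq\sqrt{\kappa_{i+1}}\,\rho_{i+1},\quad
\|a'\|_{(1)}\leq20\eps,\quad\|b'\|_{(2)}\leq20\eps\sqrt{\bar\kappa}.
\]
Set $y_j=\operatorname{sign}(a_j)\min(|a_j|,|b_j'-b_j|)$ and $z=a-y$. Because $a=a'+(b'-b)$, we have $|z_j|\leq|a_j'|$. Using $\sqrt{\bar\kappa}\leq n$, we obtain $u=y+z+b$ with
\begin{equation}\label{eq:yz}
\|y\|_{(1)}\leq\rho_{i+1},\qquad\|y\|_{(2)}\leq21n\rho_{i+1},\qquad\|z\|_{(1)}\leq20\eps .
\end{equation}
The vectors $y,z,b$ remain fixed during the stage.

\emph{One step.} Let $\cF$ be generated by the current side information, and let a tilde denote centering given $\cF$. The current residual is $r=\tilde y+\tilde z+\tilde b$. If $[r]_{\kappa_i}\leq\rho_i$, end the stage. This condition depends only on the joint law, so the number of steps is deterministic.

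Otherwise apply Lemma~\ref{lem:average} with parameters $(\kappa_i,\beta,\eta_i)$, taking $\omega$ to be $Q$ together with the current side information. Append $V$ to the side information. Centering does not increase $L^2$-norms and at most doubles $L^1$-norms. Therefore
\[
\E\ip{\tilde b}V\leq\kappa_i^{-1/2}\|b\|_{(2)}\leq\rho_{i+1}/2,\qquad
\E\ip{\tilde z}V\leq40\eps\leq40\eta_i .
\]
Equation~\eqref{eq:Vcorr} gives $\E\ip rV\geq\rho_{i+1}/2+41\eta_i$. Since $V\in\cube$, it follows that
\[
\|\E(y\mid\cF,V)-\E(y\mid\cF)\|_{(1)}\geq\E\ip{\tilde y}V\geq\eta_i .
\]
By Lemma~\ref{lem:increments} and Equations~\eqref{eq:rho}--\eqref{eq:yz}, the stage ends after at most $C\ell^2\log n$ steps.

\emph{Information used.} Each step in stage $i$ has
\[
I(Q;V\mid\cF)\leq I(\omega;V)\leq\frac{2n\eps^2}{\eta_i^2\beta\kappa_i}\leq\frac{2\ell^3n}\kappa .
\]
Let $W$ collect all the appended vectors. The chain rule gives $I(Q;W\mid U)\leq C\ell^6n\log n/\kappa\leq B/\kappa$. The final residual has $[\cdot]_\kappa$-norm at most $\rho_0\leq544\eps$. $\square$

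\section{Proof of the dual bound for pooled designs}

Put $G(\pi)=\sup_\mu G(\mu,\pi)$. We first show that $G(\pi)<w$ yields a pooled design of half-width $3w$. We then show that the hypothesis of Proposition~\ref{prop:dual} forces $G(\pi)<6g$ for some $\pi$.

\paragraph{Choosing the weights.}
Let $A_1,\ldots,A_N$ be independent draws from $\pi$, let $\sigma_1,\ldots,\sigma_N$ be independent fair signs, and set
\[
\xi_j=\frac1{N\pi_j}\sum_{s=1}^N\sigma_s\mathbf1\{A_s=j\}.
\]
We use the two standard expressions for the upper-tail average of a random variable,
\[
R_\alpha(X)=\min_{a\in\mathbb R}\{a+\alpha^{-1}\E(X-a)_+\}
=\max\{\E(Xf):0\leq f\leq1/\alpha,\ \E f=1\}.
\]
Consider the convex function
\[
\Psi(\phi)=R_\alpha\Bigl(\max_m\bigl\{\|Q^{(m)}-\phi^{(m)}\|_1+|\ip{\phi^{(m)}}\xi|\bigr\}\Bigr).
\]
It equals the maximum of $\E_\nu\{\|Q^{(m)}-\phi^{(m)}\|_1+\zeta\ip{\phi^{(m)}}\xi\}$ over all laws $\nu$ of $(\xi,m,\zeta)$ such that $\zeta=\pm1$ and the $\xi$-marginal is at most $1/\alpha$ times the true law. These laws form a compact convex set. By Sion's minimax theorem, one of them satisfies
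\[
0\leq\inf_\phi\Psi(\phi)=\inf_\phi\E_\nu\bigl\{\|Q^{(m)}-\phi^{(m)}\|_1+\ip{\phi^{(m)}}\theta\bigr\},
\qquad\theta=\E_\nu(\zeta\xi\mid m).
\]
The right side would be $-\infty$ unless $\theta\in\cube$ almost surely. For $h\in\cube$, Jensen's inequality and the bound $\cosh t\leq1+\frac23t^2$ on $[-1,1]$ give
\[
\E_\nu e^{N\ip h\theta_\pi}\leq\frac2\alpha\Bigl(\sum_j\pi_j\cosh h_j\Bigr)^N
\leq\frac2\alpha e^{\frac23N\|h\|_\pi^2}.
\]
Thus $\theta\in\cD(\pi)$. Taking $\phi^{(m)}=Q^{(m)}$ in the infimum shows that $\inf\Psi\leq G(\pi)<w$. Fix $\phi$ with $\Psi(\phi)<w$.

\paragraph{Time-uniform coverage.}
Each estimator in Equation~\eqref{eq:pooled} has absolute bias at most $\|Q^{(m)}-\phi^{(m)}\|_1<w$. Let $X_t=\max_m|\widehat\Delta_t^{(m)}-\ip{\phi^{(m)}}\delta|$. Since $|D_s|\leq1$, symmetrization and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.4) give
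\[
\E F(X_N)\leq\E F\bigl(2\max_m|\ip{\phi^{(m)}}\xi|\bigr)
\]
for every nonnegative, nondecreasing convex $F$. Hence $R_\alpha(X_N)<2w$, so some $a$ satisfies $a+\alpha^{-1}\E(X_N-a)_+<2w$. Sample means form a reverse martingale, which makes $(X_t-a)_+$ a reverse submartingale. Doob's inequality gives
\[
\PP\Bigl(\sup_{t\geq N}X_t>2w\Bigr)\leq\frac{\E(X_N-a)_+}{2w-a}\leq\alpha .
\]
Therefore $\Npool(3w,\alpha)\leq N$.

\paragraph{One proposal for all laws.}
Suppose that $G(p)\geq6g$ for every proposal $p$. The class $\cD(p)$ is invariant under coordinate sign changes. For each $p$ we can therefore choose a random vertex $Q^p$ and $\theta^p\in\cD(p)$ with
\[
b_j^p=\E(Q_j^p\theta_j^p)\geq0,\qquad\sum_jb_j^p\geq5g .
\]
The function $f_p(\pi)=\sum_jb_j^p\,p_j/(p_j+\pi_j)$ is continuous and convex on the closed simplex. It is at least $5g/3$ whenever $p\geq\pi/2$ coordinatewise. By compactness, finitely many sets $\{f_p>3g/2\}$ cover the simplex. The minimax theorem then gives a finite convex combination with $\sum_p\gamma_pf_p(\pi)\geq3g/2$ for all $\pi$.

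Draw $p$ with probabilities $\gamma_p$, and let $\mu$ be the law of $Q^p$. For any proposal $\pi$, put $\theta_j=\theta_j^p\,p_j/(p_j+\pi_j)$. Given $p$ and $h\in\cube$, the vector $h_j'=h_j\pi_j/(p_j+\pi_j)$ satisfies
\[
h'\in\cube,\qquad\ip h\theta_\pi=\ip{h'}{\theta^p}_p,\qquad\|h'\|_p\leq\|h\|_\pi .
\]
So Equation~\eqref{eq:D} holds for $\theta$ conditionally on $p$, and hence unconditionally. It follows that $G(\mu,\pi)\geq\sum_p\gamma_pf_p(\pi)\geq3g/2$ for every $\pi$, contrary to the hypothesis. Thus some proposal has $G(\pi)<6g$, and we take $w=6g$. $\square$

\section{Proof of the upper bounds and the rate corollary}

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
Let $\theta\in\cD(\pi)$ be jointly distributed with some $W$. Apply the variational formula for relative entropy to the exponent in Equation~\eqref{eq:D}, with $h=\E(\theta\mid W)$, comparing the joint law with the product law. This gives
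\begin{equation}\label{eq:energy}
\E\|\E(\theta\mid W)\|_\pi^2\leq3\{I(\theta;W)+L\}/N .
\end{equation}

Fix $\mu$ and let $Q\sim\mu$. With $n$ and $B$ as in Proposition~\ref{prop:compress}, put
\[
\Lambda=n^{1/K}\geq e,\qquad K'=\Bigl\lceil\frac{\log B}{\log\Lambda}\Bigr\rceil\leq CK,\qquad
\kappa_l=\frac B{L\Lambda^l}\quad(0\leq l\leq K').
\]
Apply the proposition successively at $\kappa_0,\ldots,\kappa_{K'}$. Let $W_l$ contain all descriptions up to index $l$, and let $u_l=Q-\E(Q\mid W_l)$. Then
\[
I(Q;W_l)\leq\sum_{i\leq l}L\Lambda^i\leq2L\Lambda^l,\qquad[u_l]_{\kappa_l}\leq C\eps .
\]
Choose probability vectors $p^l$ with $[u_{l,j}]_{\kappa_l}\leq C\eps p_j^l$ for every $j$. Since $S(\eps)\geq(1-\eps)^2>0$, there is a proposal $\pi^0$ at which the objective in Equation~\eqref{eq:S} is at most $2S(\eps)$. Set
\[
\pi=\frac12\pi^0+\frac1{2K'}\sum_{l<K'}p^l .
\]

Take any $\theta\in\cD(\pi)$ coupled with $Q$. Generate the descriptions independently of $\theta$ given $Q$, and put $\theta_l=\E(\theta\mid W_l)$. Data processing and Equation~\eqref{eq:energy} give $\E\|\theta_l\|_\pi^2\leq9L\Lambda^l/N$. By the tower property,
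\begin{equation}\label{eq:chain}
\E\ip Q\theta=\E\ip Q{\theta_0}+\sum_{l<K'}\E\ip{u_l}{\theta_{l+1}}+\E\ip{u_{K'}}\theta .
\end{equation}
The last term is at most $C\eps$, because $\kappa_{K'}\leq1$ and $\theta\in\cube$. For the first, replace $Q$ by its approximation in Equation~\eqref{eq:S} and use Cauchy--Schwarz:
\[
\E\ip Q{\theta_0}\leq\eps+6\sqrt{S(\eps)L/N}.
\]
For the remaining terms, Equation~\eqref{eq:K} gives $\E(u_{l,j}\theta_{l+1,j})\leq[u_{l,j}]_{\kappa_l}(1+\kappa_l\E\theta_{l+1,j}^2)$. Since $p^l\leq2K'\pi$,
\[
\E\ip{u_l}{\theta_{l+1}}\leq C\eps\bigl(1+2K'\kappa_l\E\|\theta_{l+1}\|_\pi^2\bigr)
\leq C\eps\bigl(1+18K'B\Lambda/N\bigr).
\]
Take $N=\lceil K'B\Lambda+S(\eps)L/\eps^2\rceil$, which does not depend on $\mu$. Equation~\eqref{eq:chain} then gives $G(\mu,\pi)\leq CK\eps$. Proposition~\ref{prop:dual} completes the proof, because $K'B\Lambda\leq Cn^{1+1/K}\log^8n$. $\square$

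\paragraph{Proof of Theorem~\ref{thm:main}(c).}
Fix $\mu$ and apply Proposition~\ref{prop:compress} with $\kappa=8B$ and no side information. Then $I(Q;W)\leq1/8$ and $Q-\E(Q\mid W)=a+b$, where $\|a\|_{(1)}\leq C_1\eps$ and $\|b\|_{(2)}\leq C_1\eps\sqrt\kappa$ for an absolute constant $C_1$. Choose a proposal $p$ with $\|b_j\|_{L^2}\leq2C_1\eps\sqrt\kappa\,p_j$, so that $\E\sum_jb_j^2/p_j\leq2C_1^2\eps^2\kappa$. By Markov's inequality, the residual lies with probability at least $3/4$ in
\[
\mathcal A=\Bigl\{a+b:\|a\|_1\leq8C_1\eps,\ \sum_jb_j^2/p_j\leq16C_1^2\eps^2\kappa\Bigr\}.
\]
By Pinsker's inequality, making $Q$ and $W$ independent changes this probability by at most $1/4$. Hence some fixed $Q_0\in\cQ$ has $\mu\{Q:Q-Q_0\in\mathcal A\}\geq1/2$.

Put $v=4+64C_1^2\eps^2\kappa$. Say that $\pi$ \emph{serves} a vertex $Q$ if some $\phi$ satisfies $\|\phi-Q\|_1\leq8C_1\eps$ and $\sum_j\phi_j^2/\pi_j\leq v$. Taking $\phi=Q_0+b$ shows that $(p+Q_0)/2$ serves a set of vertices of $\mu$-mass at least $1/2$.

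This holds for every $\mu$, and there are finitely many sets of vertices. The minimax theorem for finite games therefore gives a random proposal that serves each vertex with probability at least $1/2$. For a given vertex, the conditional mean of the proposals serving it also serves it, because $\phi_j^2/\pi_j$ is jointly convex. The overall mean is coordinatewise at least half of this conditional mean. Thus $S(8C_1\eps)\leq2v\leq C\eps^2n\log^7n$. $\square$

\paragraph{Proof of Corollary~\ref{cor:rates}.}
The first hypothesis gives $\cE(x)\leq C'x^{-\max(2,p)}$ for $0<x<1$. Part (c) bounds $S(x)/x^2$ by a constant multiple of this expression times $\log^7(2/x)$. Apply part (b) at $x=\eps/\{C''\log(2/\eps)\}$ with $K=\log\cE(x)$. For $C''$ large enough, the resulting half-width is at most $\eps$. The second claim follows from part (a), since $\cE(\eps/c)\geq\max\{4c^2/\eps^2,H(\eps/c)\}$. $\square$

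\section{Proof of the lower bound}

Let $\eps_0=\eps/512$. Consider an $(\eps_0,\alpha)$-valid procedure whose expected sample size is at most $N>0$ for every population. Write $\|x\|_{\cQ}=\max_{Q\in\cQ}|\ip Qx|$.

We use outcomes in $\{-1,1\}$ with mean vectors in $\frac12\cube$. Let $P_\delta$ be the law of the stopped transcript, and let $N_j$ count visits to stratum $j$. The divergence between two such laws is the sum of the stratum divergences weighted by expected visits (Kaufmann, Capp\'e, and Garivier 2016). Bounding each stratum divergence by the chi-squared divergence gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_\delta\Vert P_{\delta'})\leq\frac43\sum_j\E_\delta N_j\,(\delta_j-\delta_j')^2 .
\end{equation}

\paragraph{The confidence term.}
Choose a proposal with $\pi_j\geq\E_0N_j/(2N)$. If $\|\delta\|_{\cQ}>2\eps_0$, the procedure distinguishes $\delta$ from $0$ with both error probabilities at most $\alpha$. Data processing then gives
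\[
\frac83N\|\delta\|_\pi^2\geq(1-2\alpha)\log\frac{1-\alpha}\alpha\geq\frac L4 .
\]
Consequently $\ip Q\delta\leq2\eps_0$ whenever $Q\in\cQ$, $\delta\in\frac12\cube$, and $\|\delta\|_\pi^2\leq L/(16N)$. By the formula for the support function of an intersection, each $Q\in\cQ$ has a vector $\phi_Q$ with
\begin{equation}\label{eq:phi}
\|Q-\phi_Q\|_1\leq4\eps_0,\qquad\sum_j\phi_{Q,j}^2/\pi_j\leq64N\eps_0^2/L .
\end{equation}
Thus $N\geq cS(\eps)L/\eps^2$. The sum in Equation~\eqref{eq:phi} is at least $\|\phi_Q\|_1^2\geq1/4$, so also $N\eps_0^2\geq c$.

\paragraph{A small family of test vectors.}
For $4\eps_0\leq\gamma\leq1$, let $\mathcal X_\gamma\subset\cube$ be a maximal set with pairwise $\|\cdot\|_{\cQ}$-distances greater than $\gamma$. The procedure identifies each of the mean vectors $2\eps_0x/\gamma$, $x\in\mathcal X_\gamma$, with error probability at most $1/4$. Fano's inequality and Equation~\eqref{eq:KL} give
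\[
\log|\mathcal X_\gamma|\leq C(1+N\eps_0^2/\gamma^2)\leq CN\eps^2/\gamma^2 .
\]
By maximality, every sign vector is within $\gamma$ of $\mathcal X_\gamma$ in $\|\cdot\|_{\cQ}$. Hence
\begin{equation}\label{eq:norming}
\max_{x\in\mathcal X_\gamma}\ip rx\geq\|r\|_1-2\gamma\qquad\text{for every }r\in\cQ-\cQ .
\end{equation}

\paragraph{The entropy term.}
Fix $\eta\in[\eps,1)$. Let $\mathcal P\subset\cQ$ be a maximal set with pairwise $\ell_1$-distances greater than $\eta$, so that $H(\eta)\leq\log|\mathcal P|$. Let $Q$ be uniform on $\mathcal P$. We describe $Q$ in stages indexed by $\rho=2,1,1/2,\ldots$, continuing while $\rho>\eta/4$. Thus $\rho>128\eps_0$ in every stage. Stage $\rho$ reduces the bound on the $\|\cdot\|_{(1)}$-norm of the residual from $\rho$ to $\rho/2$.

At the start of a stage, write the residual as $y+z$, where $y$ and $z$ are $\phi_Q$ and $Q-\phi_Q$ centered given the current description. Equation~\eqref{eq:phi} and Cauchy--Schwarz give
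\[
\|z\|_{(1)}\leq8\eps_0,\qquad\|y\|_{(1)}\leq2\rho,\qquad\|y\|_{(2)}\leq8\eps_0\sqrt N\leq\rho\sqrt N .
\]
While the current residual $r$ has $\|r\|_{(1)}>\rho/2$, append a maximizer $V$ in Equation~\eqref{eq:norming}, with $\gamma=\rho/16$. If $\cF$ is generated by the description before this step, then
\[
\|\E(y\mid\cF,V)-\E(y\mid\cF)\|_{(1)}\geq\E\ip{y-\E(y\mid\cF)}V
\geq\frac\rho2-\frac\rho8-16\eps_0\geq\frac\rho4 .
\]
By Lemma~\ref{lem:increments}, the stage has at most $C\log(N+2)$ steps.

The final description $W$ is a function of $Q$. Summing the geometric series over stages shows that the logarithm of its number of values is at most $CN\eps^2\eta^{-2}\log(N+2)$. Also $\E\|Q-\E(Q\mid W)\|_1\leq\eta/4$. At least half the points of $\mathcal P$ therefore lie within $\eta/2$ of a value of $\E(Q\mid W)$, and each value accounts for at most one point. Hence
\[
\eta^2H(\eta)\leq CN\eps^2\log(N+2).
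\]
Together with $N\eps^2\geq c$, this gives $\cE\leq CN\log(N+2)$, and so $N\geq c\,\cE/\log\cE$. Averaging the two lower bounds on $N$ proves Theorem~\ref{thm:main}(a). $\square$

\section{Proof of the sharpness theorem}

\paragraph{Construction.}
Set
\[
J=\lambda^{4K+4},\qquad N=J/\lambda^2,\qquad s_k=\lambda^{4k},\qquad d_k=s_k/\lambda .
\]
Take a rooted tree of depth $K$ in which every node at depth $k-1$ has $2^{d_k}$ children. There are at most $e^{2d_k}$ nodes at depth $k$. Give each node $v$ at depth $k\geq1$ an independent uniformly random set $Y_v$ of $s_k$ strata. Let $U_v$ be the uniform distribution on $Y_v$, and let $U$ be uniform on all strata. The vertices of $\cQ$ are the vectors $K^{-1}\sum_{k=1}^KU_{v_k}$, one for each path $(v_1,\ldots,v_K)$ from the root. Their coordinates are at most $1/s_1$, so the proposal $U$ gives $S(0)\leq\lambda^{4K}$.

With positive probability, the following two properties hold for every $k$.

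\emph{(P1)} For every set $F$ of strata, fewer than $r_k=K^2J/s_k$ nodes at depth $k$ have $U_v(F)>U(F)+1/K$.

\emph{(P2)} Let $F\subset X$ be sets of strata with $|X|\leq N$ and $|F|\leq b_k=32Ks_k/\lambda^2$. Let $p_k(X,F)$ be the probability that a uniform $s_k$-set meets $X$ exactly in $F$. For every node at depth $k-1$, the fraction of its children $v$ with $Y_v\cap X=F$ is at least $\{1-1/(16K)\}\,p_k(X,F)$.

For (P1), the inequality of Hoeffding (1963) for sampling without replacement bounds the probability for one node by $e^{-2s_k/K^2}$. Since $2d_k\leq s_k/K^2$, the total failure probability is at most
\[
\sum_k2^J\exp\{r_k(2d_k-2s_k/K^2)\}\leq K(2/e)^J<1/2 .
\]
For (P2), reveal the memberships of the strata in $F$ first and those in $X\setminus F$ afterward. This gives
\[
p_k(X,F)\geq J^{-b_k}(1-2s_k/J)^N\geq\exp\{-(32K\log J+4)s_k/\lambda^2\}\geq2^{-d_k/2},
\]
where the last step uses $\lambda\geq CK^3$. By the Chernoff bound, each requirement fails with probability at most $\exp\{-2^{d_k/2}/(512K^2)\}$. This is below $e^{-4J}$, because $d_k\geq\lambda^3$ and $\log J\leq\lambda$. There are at most $3^J$ pairs $(X,F)$ and at most $e^J$ nodes, so the total failure probability is below $1/2$. Fix a tree with both properties.

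\paragraph{The entropy is small.}
Every $Q\in\cQ$ has the form $K^{-1}\sum_v\mu(v)U_v$, where $\mu(v)$ is the probability that some random path passes through $v$. Put $t_k=s_k/(\lambda J)$. Call a node at depth $k$ \emph{light} if $\mu(v)\leq t_k$, \emph{heavy} if $\mu(v)>t_{k+1}$, and \emph{intermediate} otherwise.

All descendants of an intermediate node are light, so each path contains at most one intermediate node. Replacing $U_v$ by $U$ at these nodes moves $Q$ by at most $2/K$ in $\ell_1$.

For the light nodes at depth $k$, consider the signed measure $\sum_v\mu(v)(U_v-U)$. It has total mass zero. By (P1), its value on any set is at most $1/K+r_kt_k\leq2/K$. Its $\ell_1$-norm is therefore at most $4/K$. Averaging over depths, we find that $Q$ lies within $6/K$ of
\[
U+\frac1K\sum_{v\text{ heavy}}\mu(v)(U_v-U).
\]
There are at most $1/t_{k+1}=J/(\lambda^3s_k)$ heavy nodes at depth $k$, and at most $J$ in all. Rounding their weights to multiples of $1/J$ costs at most a further $2/K$. Listing the heavy nodes and their rounded weights, padded with zero weights if necessary, gives
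\[
H(8/K)\leq\sum_{k=1}^K\frac J{\lambda^3s_k}\{2d_k+\log(J+1)\}\leq\frac{3KJ}{\lambda^4}.
\]
Hence $\cE(8/K)\leq(K^2/64)(4+3K\lambda^{4K})\leq\lambda^{4K+1}$.

\paragraph{The sample size is large.}
Given sets $Y_1,\ldots,Y_K$, consider the population whose outcome is always one on their union and always zero elsewhere. Under the \emph{planted} law, the sets are those along a uniformly random path of the tree. Then $\max_Q\Delta_Q=1$. Under the \emph{null} law, they are fresh independent uniform sets of sizes $s_1,\ldots,s_K$.

Under the null law, the union has at most $J/8$ elements and is uniform given its size. Hoeffding's inequality shows that it contains more than half of a given $Y_v$ at depth $k$ with probability at most $e^{-s_k/4}$. Since $\sum_ke^{2d_k-s_k/4}\leq1/16$, we have $\max_Q\Delta_Q\leq1/2$ with null probability at least $15/16$.

Suppose that a $(1/5,1/4)$-valid procedure has expected sample size at most $N/16$ for every population. Let $X$ be the set of strata visited up to time $\min(\tau,N)$, and let $\mathcal G$ be the event that
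\[
\tau\leq N,\qquad\max_m\widehat\Delta^{(m)}\leq7/10,\qquad|X\cap Y_k|\leq b_k\ \text{ for every }k .
\]
Under the null law, a newly visited stratum belongs to $Y_k$ with conditional probability at most $s_k/(J-N)\leq2s_k/J$. Thus $\E|X\cap Y_k|\leq2s_k/\lambda^2$, and Markov's inequality shows that the third condition fails with probability at most $1/16$. The first fails with probability at most $1/16$, and the second with probability at most $1/4+1/16$. So $\mathcal G$ has null probability at least $9/16$.

Fix the procedure's random seed. Any two collections of sets with the same intersections with the visited strata produce the same run. Hence $\mathcal G$ is a disjoint union of events of the form $\{Y_k\cap X=F_k\text{ for all }k\}$, with fixed sets satisfying $|X|\leq N$ and $|F_k|\leq b_k$. Apply (P2) at each depth. The planted probability of each such event is at least $\{1-1/(16K)\}^K\geq15/16$ times its null probability. Averaging over the seed, $\mathcal G$ has planted probability greater than $1/2$.

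Under the planted law, however, the procedure errs by at least $3/10$ on $\mathcal G$. This contradicts validity. Therefore $N^*(1/5,1/4)\geq N/16=\lambda^{4K+2}/16$. $\square$

\end{document}
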